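# Sharp $L^1$ rates for total generalized variation regularization of elliptic inverse problems with piecewise smooth solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tikhonov regularization with total generalized variation (TGV) is analyzed for linear operators which smooth by exactly $a>0$ derivatives and whose normal operator is an elliptic pseudodifferential operator. The unknown is a function or symmetric tensor field in dimension $d\ge2$, with smoothness $s\in\,]1,2]$ away from an interior edge set. This set may consist of a bounded number of Lipschitz hypersurfaces in arbitrary position. For every order $k\ge2$ and the best weights, the worst-case $L^1$ error at noise level $\delta$ is shown to be of exact order $\delta^\sigma$, where
$$\sigma=\min\Big\{\frac{s}{s+a},\ \frac{1+2a}{1+2a+2a^2}\Big\}.$$
No source condition is used. If $s\le1+\frac1{2a}$, no method has a better rate, and if also $a>\frac d2-1$, TGV attains the minimax rate under Gaussian white noise. For the X-ray transform and $s=2$, the rate is $\delta^{4/5}$. Second-order total variation cannot do better than $\delta^{3/4}$ on this class. Linear methods cannot do better than $\delta^{2/3}$, nor can total variation or fixed-ratio TGV with a-priori weights.

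**Mathematical subject classification (2020):** 65J20, 65J22, 44A12, 26B30, 62G20.

**Keywords:** Total generalized variation, multiple parameter regularization, convergence rates, piecewise smooth functions, tomography.

## 1 Introduction

We ask how accurately a piecewise smooth solution $u^\dagger$ of an ill-posed linear equation
$$Ku=f$$
on a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, $d\ge2$, is recovered from data with $\|f^\delta-Ku^\dagger\|_Y\le\delta$ by solving
$$\min_u\ \tfrac12\|Ku-f^\delta\|_Y^2+\mathrm{TGV}^{k,l}_\alpha(u).\tag{1.1}$$
Here $u$ is a symmetric tensor field of order $l$, so that $l=0$ corresponds to images. With $\mathcal E$ the symmetrized derivative, the penalty is
$$\mathrm{TGV}^{k,l}_\alpha(u)=\min_{w_0=u,\ w_k=0}\ \sum_{j=1}^k\alpha_{k-j}\|\mathcal Ew_{j-1}-w_j\|_{\mathcal M}.\tag{1.2}$$

This functional was proposed in [5] as a better model for piecewise smooth images than the total variation (TV). Bredies and Holler [3] proved the representation (1.2), the well-posedness of (1.1), and convergence as $\delta\to0$. They also showed that all orders and all finite weights generate the same Banach space. The space therefore cannot explain why TGV should be more accurate than TV. Their convergence theorem gives no rate, and it leaves open how the $k$ weights should be scaled against each other.

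We answer these questions when $Y$ is a Hilbert space, $\|Ku\|_Y$ is equivalent to the $H^{-a}$ norm, and $K^*K$ is an elliptic pseudodifferential operator (Assumption 2.2). The first result is an error estimate in terms of a spatially varying resolution $r$ (Theorem 4.2). For $k=2$ it reads
$$\|u-u^\dagger\|_1\lesssim\frac{\delta^2\rho}{\alpha_1}+\alpha_1\int_\Omega r^{-1-2a}\,dx+\int_\Omega r\,d|\mathcal Eu^\dagger-w|+\rho\,\frac{\alpha_0}{\alpha_1}\|\mathcal Ew\|_{\mathcal M}.$$
Here $w$ is arbitrary, and $r$ is any positive 1-Lipschitz function with maximum $\rho\le\alpha_0/\alpha_1\le1$ which falls below $\rho$ only on a thin interior set. Since $r$ does not enter (1.1), it can be fitted to the unknown edges.

The second result is the exact worst-case rate $\delta^\sigma$ of the abstract, for solutions of smoothness $s\in\,]1,2]$ away from interior edges (Corollary 5.5). The edges may have corners, cross, or come arbitrarily close to each other. For the X-ray transform and $s=2$ we obtain the following exponents.

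| Method | Exponent of $\delta$ in the worst-case $L^1$ error |
|---|---|
| any method | at most $4/5$ |
| $\mathrm{TGV}^2$ with $\alpha_1=\delta^{8/5}$, $\alpha_0=\delta^2$ | exactly $4/5$ |
| TV of order two or higher, any weight | at most $3/4$ |
| TV, or TGV with fixed weight ratios, a-priori choice | at most $2/3$ |
| any linear method | at most $2/3$ |

The optimal weights satisfy $\alpha_1/\alpha_0\to\infty$. In this regime, [3, Theorem 4.8] gives convergence only for solutions without jumps. The third result is minimax optimality in $L^1$ under Gaussian white noise, without logarithmic factors, for $s\le1+\frac1{2a}$ and $a>\frac d2-1$ (Theorems 4.7 and 5.1).

Earlier quantitative results for penalties of TV type are mainly of two kinds. Under a source condition, there are rates in the Bregman distance [6] and convergence of level sets [13]. Without one, interpolation gives norm rates governed by the smoothness of $\mathrm{BV}$. The closest works of this kind are those of Miller and Hohage [17] and of del Álamo and Munk [9]. On $\mathrm{BV}$ balls the optimal exponent is $1/(1+a)$, or $1/(1+a+d/2)$ in white noise, and our exponents on piecewise smooth classes are strictly larger. Spatially adaptive rates are known for methods acting on coefficients, such as wavelet–vaguelette shrinkage [10] and $\ell^1$ penalties [16]. Candès and Donoho [7] obtained nearly optimal $L^2$ rates for Radon inversion with $C^2$ edges by curvelet shrinkage. For TGV, extreme weights at fixed data are studied in [20], and [4] surveys the theory. We know of no published minimax result for (1.1) on piecewise smooth classes.

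Several classical ideas enter the proofs. Testing with a weighted error comes from finite element analysis [19]. Proposition 3.5 combines almost diagonal matrices [12], a wavelet form of the paraproduct [1], and the double commutator of the IMS localization formula [8]. Passing to the convex hull to bound linear methods is a standard device, see [11].

Section 2 fixes the setting, and Section 3 develops the weighted estimates. Section 4 contains the error estimate and the rates, Section 5 the lower bounds, and Section 6 some conclusions. One lemma on pseudodifferential operators is proved in the appendix.

## 2 Preliminaries

We fix $d\ge2$, $l\ge0$, $k\ge1$, $a>0$, a bounded Lipschitz domain $\Omega$, and nonempty open sets $\Omega''\Subset\Omega'\Subset\Omega$. Constants $c,C$ and those implied by $\lesssim$ and $\sim$ may depend on these data and on $K$. Unless stated otherwise, they do not depend on the weights, the noise level or the resolution.

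### 2.1 Tensor fields of bounded deformation

Let $\mathrm{BD}_j=\mathrm{BD}(\Omega,\mathrm{Sym}^{l+j}(\mathbb R^d))$, with norm $\|v\|_{\mathrm{BD}}=\|v\|_1+\|\mathcal Ev\|_{\mathcal M}$. For a smooth scalar $\varphi$ we have $\mathcal E(\varphi v)=\varphi\,\mathcal Ev+\nabla\varphi\odot v$, where $\odot$ is the symmetrized tensor product. The extension of $v$ by zero is denoted by $\bar v$.

A *cascade* for $u$ is a tuple $w=(w_0,\dots,w_k)$ with $w_j\in\mathrm{BD}_j$, $w_0=u$ and $w_k=0$. We write
$$\mu_j(w)=\mathcal Ew_{j-1}-w_j,\qquad\lambda_j=\alpha_{k-j},\qquad j=1,\dots,k.$$
Thus $\mathrm{TGV}^{k,l}_\alpha(u)$ is the minimum of $\sum_j\lambda_j\|\mu_j(w)\|_{\mathcal M}$ over all cascades for $u$. We use the following facts from [2] and [3, Theorems 2.3–2.5, Propositions 3.3 and 3.11].

**Theorem 2.1.** *On a bounded Lipschitz domain, the following holds for every tensor order.*

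1. *$\mathrm{BD}$ embeds continuously into $L^{d/(d-1)}$ and compactly into $L^1$. The elements of $\ker\mathcal E$ are polynomials of degree at most the tensor order.*
2. *By the trace theorem and the Gauss–Green formula, $|\mathcal E\bar v|(\mathbb R^d)\le C\|v\|_{\mathrm{BD}}$.*
3. *For finite positive weights, $\mathrm{TGV}^{k,l}_\alpha$ is lower semi-continuous in $L^1$ and has the finite-dimensional kernel $\ker\mathcal E^k$. If $R$ is a continuous projection of $L^{d/(d-1)}$ onto this kernel, then, with $C$ depending on $\alpha$ and $R$,*
$$\|\mathcal Eu\|_{\mathcal M}\le C\big(\|u\|_1+\mathrm{TGV}^{k,l}_\alpha(u)\big),\qquad\|u-Ru\|_{d/(d-1)}\le C\,\mathrm{TGV}^{k,l}_\alpha(u).$$

For $k=1$, the last estimate is the Sobolev–Korn inequality. On a ball $B$ of radius $t$ it gives
$$\min_{p\in\ker\mathcal E}\|v-p\|_{L^1(B)}\lesssim t\,|\mathcal Ev|(B).\tag{2.1}$$

As in [3], we also allow infinite weights, with $\infty\cdot0=0$. The resulting functional is a supremum of functionals with finite weights [3, Proposition 4.7]. For $\lambda_1=\dots=\lambda_{k-1}=\infty$ it is the higher-order total variation $\lambda_k\|\mathcal E^ku\|_{\mathcal M}$.

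### 2.2 The forward operator

Let $X$ be the space of all $u\in H^{-a}(\mathbb R^d,\mathrm{Sym}^l(\mathbb R^d))$ supported in $\overline\Omega$. Its dual is $H^a=H^a(\Omega,\mathrm{Sym}^l(\mathbb R^d))$, see [14, Chapter 3].

**Assumption 2.2.** $Y$ is a real Hilbert space and $K:X\to Y$ is linear with $\|Ku\|_Y\sim\|u\|_X$. On a neighborhood of $\overline\Omega$ there is an elliptic, possibly matrix-valued pseudodifferential operator $N$ of class $S^{-2a}_{1,0}$ such that $K^*Ku=(Nu)|_\Omega$ for all $u\in X$.

This assumption is in force throughout.

**Example 2.3.** It holds for the X-ray transform with $a=\frac12$ and for the Radon transform with $a=\frac{d-1}2$, both with full data [18, Chapter II]. It also holds for $K=(1-\Delta)^{-a/2}$ with $Y=L^2(\mathbb R^d)$. On tensor fields these operators act componentwise.

We minimize over $\mathcal U=\{u\in\mathrm{BD}_0:\bar u\in X\}$. If $a\ge\frac d2-1$, then $K$ is bounded on $L^{d/(d-1)}$ and $\mathcal U=\mathrm{BD}_0$, which is the setting of [3]. The operator
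$$L=(K^*K)^{-1}:H^a\to X$$
is bounded and symmetric, and $\langle Lg,g\rangle\gtrsim\|g\|_{H^a}^2$.

### 2.3 Wavelets

Fix an integer $n>d+2a+l+2$. Let $\{\psi_I\}$ be an orthonormal basis of $L^2(\mathbb R^d,\mathrm{Sym}^l(\mathbb R^d))$ formed from compactly supported wavelets of class $C^{2n}$, including scaling functions at a coarsest scale $\ell_0\le1$, see [15]. Each index has a scale $\ell_I\in\{\ell_0,\ell_0/2,\dots\}$ and a position $x_I\in\ell_I\mathbb Z^d$, and $\psi_I$ is supported in $B_I=B(x_I,c_0\ell_I)$. We put
$$F_I=\langle F,\psi_I\rangle,\qquad[F]_t^2=\sum_I\ell_I^{-2t}F_I^2.$$
Then $[F]_{\pm a}$ is equivalent to the norm of $H^{\pm a}(\mathbb R^d)$. If $\ell_I<\ell_0$, then $\psi_I$ is orthogonal to all polynomials of degree at most $n$, so that
$$|F_I|\lesssim\ell_I^{m+d/2}\sup_{B_I}|\nabla^mF|,\qquad m=n,\,n+1.\tag{2.2}$$

Choose open sets $\Omega'\Subset U_0\Subset U_1\Subset U\Subset\Omega$ and $\theta\in C_c^\infty(U)$ with $\theta=1$ on $U_1$. Let $\mathcal I$ be the set of indices for which $B_I$ meets $\operatorname{supp}\theta$, and let $\mathcal I'\subset\mathcal I$ be the set for which $B_I$ meets $\Omega'$. We take $\ell_0$ so small that $B_I\subset U$ for $I\in\mathcal I$ and $B_I\subset U_0$ for $I\in\mathcal I'$. Finally, set
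$$\kappa_{IJ}=\frac{\min\{\ell_I,\ell_J\}}{\ell_I+\ell_J+|x_I-x_J|}.$$

**Lemma 2.4.**

1. *For $I,J\in\mathcal I$ we have $|\langle L\psi_I,\psi_J\rangle|\lesssim(\ell_I\ell_J)^{-a}\kappa_{IJ}^n$.*
2. *If $g\in H^a$ vanishes on $U_1$ and $I\in\mathcal I'$, then $|\langle Lg,\psi_I\rangle|\lesssim\ell_I^{n+d/2}\|g\|_{H^a}$.*

*Proof.* See Appendix A. $\square$

Summing scale by scale gives $\sup_I\sum_J\kappa_{IJ}^p<\infty$ for $p>d$. By Schur's test, the matrix $(\kappa_{IJ}^p)$ is then bounded on $\ell^2$. Since $\kappa_{IJ}\le\ell_I/\ell_J\le\kappa_{IJ}^{-1}$, powers of $\ell_I/\ell_J$ can be absorbed by lowering $p$. In particular,
$$|\langle LF,F'\rangle|\lesssim[F]_{a-1/2}\,[F']_{a+1/2}\tag{2.3}$$
for all $F,F'\in H^a(\mathbb R^d)$ whose coefficients vanish outside $\mathcal I$.

## 3 Weighted estimates

### 3.1 Resolution functions and differentiation cascades

**Definition 3.1.** Let $0<\rho\le1$. A *resolution function* with maximum $\rho$ is a 1-Lipschitz function $r:\mathbb R^d\to\,]0,\rho]$ such that $S=\{r<\rho\}\subset\Omega'$. We write
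$$A=\int_\Omega r^{-1-2a}\,dx.$$

**Lemma 3.2.** *For each resolution function $r$ there is a smooth $\tilde r\le\rho$ with $r/2\le\tilde r\le2r$, $\tilde r=\rho$ outside $S$, and*
$$|\nabla^m\tilde r|\le C_m\tilde r^{\,1-m},\qquad m\ge1,\tag{3.1}$$
*where $C_m$ depends only on $m$ and $d$.*

*Proof.* Put $t_j=2^{-j}\rho$. Let $\chi_j$ be the indicator function of $\{r<3t_j/2\}$, mollified with radius $t_j/4$. Then $\chi_j=1$ near $\{r\le t_j\}$, $\chi_j=0$ near $\{r\ge2t_j\}$, and $|\nabla^m\chi_j|\lesssim t_j^{-m}$. Define $\tilde r=\rho-\sum_{j\ge1}t_j\chi_j$. If $t_{i+1}<r(x)\le t_i$, then $\tilde r=t_i-t_{i+1}\chi_{i+1}$ near $x$, and all assertions follow. $\square$

We call such a $\tilde r$ a *smooth resolution function*. Constants in $]0,1]$ are examples. For a smooth resolution function $r$, let $\Phi_r$ be the set of tensor fields $\varphi\in C_c^\infty(\Omega)$, of the order required by the context, with $|\nabla^m\varphi|\le r^{-m}$ for $0\le m\le n$.

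**Lemma 3.3.** *For each $\varepsilon>0$ there is a $C_\varepsilon$ such that, for all smooth resolution functions $r$, all $0\le j\le k$ and all $v\in\mathrm{BD}_j$,*
$$\|v\|_1\le\varepsilon\int_\Omega r\,d|\mathcal Ev|+C_\varepsilon\sup_{\varphi\in\Phi_r}\int_\Omega v\cdot\varphi\,dx.$$

*Proof.* Split $v=\theta v+(1-\theta)v$ and apply Theorem 2.1(2) to the second part. Since $r=\rho$ on its support,
$$\int_{\mathbb R^d}r\,d|\mathcal E\bar v|\lesssim\int_\Omega r\,d|\mathcal Ev|+\|v\|_1.\tag{3.2}$$
For small $t>0$, choose a maximal disjoint family of balls $B(x_i,tr(x_i)/5)$ with centers in $\overline\Omega$. As $|\nabla r|\le C_1$, the balls $B_i=B(x_i,tr(x_i))$ cover $\overline\Omega$, the doubled balls $2B_i$ have bounded overlap, and $r\sim r(x_i)$ on $2B_i$.

If $B_i\not\subset\Omega$, then $2B_i\setminus\Omega$ contains a ball of comparable radius, on which $\bar v=0$. The $L^1$ norm of an element of $\ker\mathcal E$ on that ball controls its norm on $2B_i$. Hence (2.1) gives
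$$\|\bar v\|_{L^1(2B_i)}\lesssim tr(x_i)\,|\mathcal E\bar v|(2B_i).$$

For the other balls, fix test fields on the unit ball which are dual to a basis of $\ker\mathcal E$. They define a projection onto $\ker\mathcal E$. The rescaled Sobolev–Korn inequality gives
$$\|v\|_{L^1(B_i)}\lesssim tr(x_i)\,|\mathcal Ev|(B_i)+\int v\cdot\varphi_i\,dx,$$
where $\varphi_i\in C_c^\infty(B_i)$ is, up to sign, one of these test fields composed with $x\mapsto(x-x_i)/(tr(x_i))$.

We have $ct^n\sum_i\varphi_i\in\Phi_r$. Sum over $i$, use (3.2), and choose $t$ so small that $Ct\|v\|_1$ can be absorbed and the coefficient of $\int r\,d|\mathcal Ev|$ is at most $\varepsilon$. $\square$

The first part of the next result is a counterpart of [3, Proposition 3.15] which is uniform in the scale.

**Proposition 3.4.** *Let $0<h\le1$.*

1. *Every cascade $W$ satisfies*
$$\|W_1\|_1+h\|\mathcal EW_1\|_{\mathcal M}\lesssim h^{-1}\|W_0\|_1+\sum_{j=1}^kh^{j-1}\|\mu_j(W)\|_{\mathcal M}.$$
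2. *If $S\subset\Omega$ satisfies $|S\cap B(x,h)|\le\varepsilon h^d$ for all $x$, then, for all $v\in\mathrm{BD}_1$,*
$$\int_S|v|\,dx\lesssim\varepsilon^{1/d}\big(\|v\|_1+h\|\mathcal Ev\|_{\mathcal M}\big).$$

*Proof.* The first claim is trivial for $k=1$. For $k\ge2$, put $y_j=h^j\|W_j\|_1$ and $\Sigma=\sum_jh^j\|\mu_j(W)\|_{\mathcal M}$. Apply Lemma 3.3 to $W_j$ with $r\equiv h$, using $\mathcal EW_j=W_{j+1}+\mu_{j+1}(W)$ and
$$\int W_j\cdot\varphi\,dx=-\int W_{j-1}\cdot\operatorname{div}\varphi\,dx-\int\varphi\,d\mu_j(W).$$
This yields
$$y_j\le\varepsilon(y_{j+1}+\Sigma)+C_\varepsilon(y_{j-1}+\Sigma),\qquad1\le j<k.$$
Starting from $y_k=0$ and choosing $\varepsilon$ small at each step, downward induction gives $y_j\lesssim y_{j-1}+\Sigma$. Thus $y_1+y_2\lesssim y_0+\Sigma$. Since $h^2\|\mathcal EW_1\|_{\mathcal M}\le y_2+\Sigma$, the first claim follows.

On a ball $B$ of radius $h$, Hölder's inequality and the rescaled embedding of Theorem 2.1(1) give
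$$\int_{S\cap B}|v|\,dx\lesssim\varepsilon^{1/d}\big(\|\bar v\|_{L^1(B)}+h|\mathcal E\bar v|(B)\big).$$
Sum over a covering with bounded overlap and use Theorem 2.1(2). $\square$

### 3.2 A weighted Gårding inequality

Because $L$ is nonlocal, $\langle Lg,rg\rangle$ need not be positive. The loss of positivity comes from scales larger than $r$, and on those scales a subgradient of TGV is small. The following proposition makes this precise.

**Proposition 3.5.** *Let $r$ be a smooth resolution function and $\lambda>0$. Suppose that $g\in H^a$ satisfies*
$$|\langle g,\varphi\rangle|\le2\lambda\|\varphi\|_{\mathrm{BD}}\qquad\text{for all }\varphi\in C_c^\infty(\Omega).\tag{3.3}$$
*Put $G=\theta g$, $g_0=(1-\theta)g$, $r_I=r(x_I)$ and*
$$H^2=\rho\|g_0\|_{H^a}^2+\sum_{I\in\mathcal I}r_I\ell_I^{-2a}G_I^2.$$
*Then*
$$\langle Lg,rg\rangle\ge cH^2-C\lambda^2A,\tag{3.4}$$
$$\|rg\|_{H^a}^2\lesssim\rho\,(H^2+\lambda^2A),\tag{3.5}$$
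*and every $\varphi\in\Phi_r$ satisfies*
$$\|\varphi\|_{H^a}^2\lesssim\rho A,\qquad|\langle Lg,\varphi\rangle|\lesssim H\sqrt A+\lambda A.\tag{3.6}$$

*Proof.* Unless indicated otherwise, sums run over $\mathcal I$.

*Step 1: coarse scales.* Put $\tau_I=\min\{1,\ell_I/r_I\}$. For $x\in B_I$ we have $r(x)\lesssim r_I+\ell_I$, hence $\tau_I\lesssim\min\{1,\ell_I/r(x)\}$. Summing over the dyadic scales $\ell$ gives
$$\sum_I\ell_I^{d-1-2a}\tau_I^{2n}\lesssim\int_\Omega\sum_\ell\ell^{-1-2a}\min\{1,\ell/r\}^{2n}\,dx\lesssim A.\tag{3.7}$$
Also $\rho^{-1}\le\rho^{-1-2a}\lesssim A$. If $F=\sum_IF_I\psi_I$ and $|F_I|\lesssim\beta\ell_I^{d/2}$, then splitting at $\ell_I=\rho$ shows that
$$\|F\|_{H^a}^2\lesssim\rho[F]_{a+1/2}^2+\beta^2\rho^{-2a}\lesssim\rho\big([F]_{a+1/2}^2+\beta^2A\big).\tag{3.8}$$

By density, (3.3) holds for $\varphi\in C_c^n(\Omega)$. Taking $\varphi=\theta\psi_I$ gives
$$|G_I|\lesssim\lambda\ell_I^{d/2-1}.\tag{3.9}$$
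Let $Z=[G]_{a-1/2}$ and $0<\varepsilon\le1$. The indices with $\ell_I\le\varepsilon r_I$ contribute at most $\varepsilon H^2$ to $Z^2$. The others have $\tau_I\ge\varepsilon$, so (3.7) and (3.9) give
$$Z^2\le\varepsilon H^2+C_\varepsilon\lambda^2A.\tag{3.10}$$

*Step 2: multiplication by $r$ is almost diagonal.* Define
$$g^\flat=\rho g_0+\sum_Ir_IG_I\psi_I,\qquad D=rg-g^\flat=rG-\sum_Ir_IG_I\psi_I.$$
The coefficients $D_I=\langle g,(r-r_I)\theta\psi_I\rangle$ vanish outside $\mathcal I'$. By (3.3),
$$|D_I|\lesssim\lambda\ell_I^{d/2}.\tag{3.11}$$
We claim that also
$$|D_I|\lesssim\ell_I\sum_J\kappa_{IJ}^n|G_J|+\lambda\ell_I^{d/2}\tau_I^n.\tag{3.12}$$
If $\ell_I\ge cr_I$, this follows from (3.11). Otherwise, for $c$ small, $\ell_I<\ell_0$ and $r\sim r_I$ on $B_I$. Write $D_I=\sum_Jm_{IJ}G_J$, where $m_{IJ}=\int(r-r_I)\psi_I\cdot\psi_J\,dx$. Only indices with $B_I\cap B_J\ne\emptyset$ occur.

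For $\ell_J\le\ell_I$, (3.1) bounds the $n$-th derivatives of $(r-r_I)\psi_I$ by $C\ell_I^{1-d/2-n}$. Hence $|m_{IJ}|\lesssim\ell_I\kappa_{IJ}^n$ by (2.2).

For $\ell_J>\ell_I$, the derivatives of order $n+1$ of $(r-r_I)\psi_J$ are bounded on $B_I$ by $C\ell_J^{-d/2}\min\{\ell_J,r_I\}^{-n}$. Hence
$$|m_{IJ}|\lesssim\ell_I^{n+1+d/2}\,\ell_J^{-d/2}\min\{\ell_J,r_I\}^{-n}.$$
If $\ell_J\le r_I$, this is again at most $C\ell_I\kappa_{IJ}^n$. If $\ell_J>r_I$, then (3.9) gives $|m_{IJ}G_J|\lesssim\lambda\ell_I^{d/2}\tau_I^n\,\ell_I/\ell_J$, and there are boundedly many such $J$ on each scale. This proves (3.12).

Schur's test and (3.7) now give
$$[D]_{a+1/2}\lesssim Z+\lambda\sqrt A.\tag{3.13}$$
We estimate $\langle LG,D\rangle$ by (2.3). By Lemma 2.4(2) and (3.11), $|\langle Lg_0,D\rangle|\lesssim\lambda\|g_0\|_{H^a}\lesssim\lambda H\sqrt A$. Together,
$$|\langle Lg,D\rangle|\lesssim Z^2+\lambda^2A+\lambda H\sqrt A.\tag{3.14}$$

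*Step 3: symmetrization.* Define
$$g^\sharp=\sqrt\rho\,g_0+\sum_I\sqrt{r_I}\,G_I\psi_I.$$
The difference $g^\sharp-\sqrt\rho\,g$ is supported where $\theta=1$. Consequently $(1-\theta)g^\sharp=\sqrt\rho\,g_0$ and $\theta g^\sharp=\sum_I\sqrt{r_I}\,G_I\psi_I$, so that
$$H^2\lesssim\|g^\sharp\|_{H^a}^2\lesssim\langle Lg^\sharp,g^\sharp\rangle.$$
The symmetry of $L$ gives, first for truncated sums and then by continuity,
$$\begin{aligned}\langle Lg,g^\flat\rangle-\langle Lg^\sharp,g^\sharp\rangle={}&\frac12\sum_{I,J}(\sqrt{r_I}-\sqrt{r_J})^2G_IG_J\langle L\psi_I,\psi_J\rangle\\&+\sum_{I\in\mathcal I'}(\sqrt\rho-\sqrt{r_I})^2G_I\langle Lg_0,\psi_I\rangle.\end{aligned}$$
Here $(\sqrt{r_I}-\sqrt{r_J})^2\le|r_I-r_J|\lesssim(\ell_I\ell_J)^{1/2}\kappa_{IJ}^{-1}$. By Lemma 2.4(1) and Schur's test, the first sum is bounded in modulus by $CZ^2$. By Lemma 2.4(2) and (3.9), the second is bounded by $C\lambda\|g_0\|_{H^a}\lesssim\lambda H\sqrt A$. With (3.14),
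$$\langle Lg,rg\rangle\ge cH^2-C\big(Z^2+\lambda^2A+\lambda H\sqrt A\big).$$
Now (3.10) and Young's inequality give (3.4).

*Step 4: the remaining estimates.* Since $r_I\le\rho$, we have $\|g^\flat\|_{H^a}^2\lesssim\rho H^2$. Applying (3.8) to $D$ and using (3.10), (3.11) and (3.13) proves (3.5).

Let $\varphi\in\Phi_r$. Then $|(\theta\varphi)_I|\lesssim\ell_I^{d/2}\tau_I^n$, by $|\varphi|\le1$ if $\ell_I\ge cr_I$ and by (2.2) otherwise. Hence $[\theta\varphi]_{a+1/2}^2\lesssim A$ by (3.7), and $\|\theta\varphi\|_{H^a}^2\lesssim\rho A$ by (3.8). Interpolation between $L^2$ and $H^n$ gives $\|(1-\theta)\varphi\|_{H^a}\lesssim\rho^{-a}$. This proves the first part of (3.6).

For the second part, let $g'=\sum_{I\in\mathcal I'}G_I\psi_I$. Since $r_I=\rho$ outside $\mathcal I'$, we have $\rho\|g-g'\|_{H^a}^2\lesssim H^2$. The boundedness of $L$, (2.3), and Lemma 2.4(2) with (3.9) give, respectively,
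$$|\langle L(g-g'),\varphi\rangle|\lesssim H\sqrt A,\qquad|\langle Lg',\theta\varphi\rangle|\lesssim Z\sqrt A,\qquad|\langle Lg',(1-\theta)\varphi\rangle|\lesssim\lambda\rho^{-a}\lesssim\lambda A.$$
Adding these and using (3.10) completes the proof. $\square$

## 4 Convergence rates for TGV regularization

### 4.1 Existence and the error estimate

**Proposition 4.1.** *For $\alpha\in\,]0,\infty]^k$ and data $f\in Y$, problem (1.1) has a unique minimizer $u_\alpha(f)$ in $\mathcal U$.*

*Proof.* Along a minimizing sequence, $\|u\|_X$ and $\mathrm{TGV}^{k,l}_\alpha(u)$ are bounded. Lemma 3.3 with $r\equiv1$ gives $\|u\|_1\le\varepsilon\|\mathcal Eu\|_{\mathcal M}+C_\varepsilon\|u\|_X$. By Theorem 2.1(3), with infinite weights replaced by $1$, the sequence is bounded in $\mathrm{BD}_0$. A subsequence converges in $L^1$ and weakly in $X$, and its limit is a minimizer. Uniqueness follows from strict convexity. $\square$

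The next theorem contains a linear perturbation $\zeta$, which is needed only for white noise. Problem (1.1) is the case $\zeta=0$.

**Theorem 4.2.** *Under Assumption 2.2 there are $\varepsilon_0\in\,]0,1]$ and $C>0$ with the following property. Let $\lambda>0$, $0<h\le1$ and $\alpha_{k-j}=\lambda h^{j-1}$ for $j=1,\dots,k$. Let $r$ be a resolution function with maximum $\rho\le h$ such that*
$$|\{r<\rho\}\cap B(x,h)|\le\varepsilon_0h^d\qquad\text{for all }x.\tag{4.1}$$
*For a cascade $w$, put*
$$T(w)=\int_\Omega r\,d|\mu_1(w)|+\rho\sum_{j=2}^kh^{j-1}\|\mu_j(w)\|_{\mathcal M}.$$
*Let $u^\dagger\in\mathcal U$ and $\|f-Ku^\dagger\|_Y\le\delta$, and let $\zeta$ be a linear functional on $\mathcal U$ with $|\zeta(v)|\le\varepsilon_0\lambda\|v\|_{\mathrm{BD}}$. Suppose that $u$ minimizes*
$$\tfrac12\|Ku-f\|_Y^2-\zeta(u)+\mathrm{TGV}^{k,l}_\alpha(u)$$
*over $\mathcal U$, and that $w$ is an optimal cascade for $u$. Then, for every cascade $w^\dagger$ for $u^\dagger$,*
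$$\begin{aligned}&\|u-u^\dagger\|_1+\int_\Omega r\,d|\mathcal E(u-u^\dagger)|+\rho\|w_1-w_1^\dagger\|_1\\&\qquad\le C\Big(\frac{\delta^2\rho}\lambda+\lambda\int_\Omega r^{-1-2a}\,dx+T(w^\dagger)\Big).\end{aligned}\tag{4.2}$$

*Proof.* By Lemma 3.2 we may replace $r$ by a smooth resolution function. This preserves (4.1) and changes each term by a bounded factor. Write
$$e=u-u^\dagger,\qquad g=K^*(f-Ku),\qquad T=T(w),\qquad T^\dagger=T(w^\dagger),$$
and let $\mathcal B=\delta^2\rho/\lambda+\lambda A+T^\dagger$.

*Step 1: the first variation.* Let $W$ be a cascade with $W_0\in\mathcal U$, and let $0<t\le1$. Comparing $w$ with $w-tW$ gives
$$\sum_j\lambda_j\big(\|\mu_j(w)\|_{\mathcal M}-\|\mu_j(w)-t\mu_j(W)\|_{\mathcal M}\big)\le t\langle g,W_0\rangle+t\zeta(W_0)+\tfrac{t^2}2\|KW_0\|_Y^2.\tag{4.3}$$
Taking $W=(\pm\varphi,0,\dots,0)$ and letting $t\to0$ shows that $g$ satisfies (3.3).

*Step 2: a weighted test cascade.* Now take
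$$W_0=re,\qquad W_j=\rho(w_j-w_j^\dagger)\quad\text{for }j\ge1.$$
Then $\mu_j(W)=\rho\big(\mu_j(w)-\mu_j(w^\dagger)\big)$ for $j\ge2$, while
$$\mu_1(W)=r\big(\mu_1(w)-\mu_1(w^\dagger)\big)+F,\qquad F=\nabla r\odot e-(1-r/\rho)W_1.$$
Put $P=\|W_1\|_1+h\|\mathcal EW_1\|_{\mathcal M}$. Since $r\le h$, the two parts of Proposition 3.4 give
$$P\lesssim\|e\|_1+T+T^\dagger+\|F\|_1,\qquad\|F\|_1\lesssim\|e\|_1+\varepsilon_0^{1/d}P.$$
For small $\varepsilon_0$ we can absorb the last term. Using $\mathcal Ee=\mu_1(w)-\mu_1(w^\dagger)+W_1/\rho$, we obtain
$$P+\int_\Omega r\,d|\mathcal Ee|+\|re\|_{\mathrm{BD}}\lesssim\|e\|_1+T+T^\dagger.\tag{4.4}$$

As $0\le tr\le1$,
$$\|\mu_1(w)-t\mu_1(W)\|_{\mathcal M}\le\int(1-tr)\,d|\mu_1(w)|+t\int r\,d|\mu_1(w^\dagger)|+t\|F\|_1.$$
The same holds for $j\ge2$, with $\rho$ in place of $r$ and without $F$. Dividing (4.3) by $t$ and letting $t\to0$ gives
$$\lambda\big(T-T^\dagger-\|F\|_1\big)\le\langle g,re\rangle+\zeta(re).$$
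By (4.4), $\|F\|_1+|\zeta(re)|/\lambda\lesssim\|e\|_1+T^\dagger+\varepsilon_0^{1/d}T$. After decreasing $\varepsilon_0$ once more,
$$\tfrac12\lambda T\le\langle g,re\rangle+C\lambda\big(\|e\|_1+T^\dagger\big).\tag{4.5}$$

*Step 3: the data term.* Let $\xi=LK^*(f-Ku^\dagger)$. Then $\|\xi\|_X\lesssim\delta$ and $e=\xi-Lg$. By (3.4), (3.5) and Young's inequality,
$$\langle g,re\rangle=\langle\xi,rg\rangle-\langle Lg,rg\rangle\le-cH^2+C(\delta^2\rho+\lambda^2A).$$
Together with (4.4) and (4.5), this yields
$$\frac{H^2}\lambda+T+P+\int_\Omega r\,d|\mathcal Ee|\lesssim\mathcal B+\|e\|_1.\tag{4.6}$$

*Step 4: the $L^1$ error.* For $\varphi\in\Phi_r$, (3.6) and (4.6) give
$$\int e\cdot\varphi\,dx=\langle\xi,\varphi\rangle-\langle Lg,\varphi\rangle\lesssim\delta\sqrt{\rho A}+H\sqrt A+\lambda A\lesssim\sqrt{\mathcal B(\mathcal B+\|e\|_1)}.$$
By Lemma 3.3 and (4.6),
$$\|e\|_1\le C\varepsilon(\mathcal B+\|e\|_1)+C_\varepsilon\sqrt{\mathcal B(\mathcal B+\|e\|_1)},$$
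where $C$ does not depend on $\varepsilon$. Choosing $\varepsilon$ small and applying Young's inequality gives $\|e\|_1\lesssim\mathcal B$. Inserting this into (4.6) proves (4.2). $\square$

### 4.2 Piecewise smooth solutions

From now on, constants may also depend on the parameters $s$ and $M$ below.

**Definition 4.3.** Let $1<s\le2$ and $M>0$. An *edge set* is a compact, possibly empty set $\Gamma\subset\Omega''$ whose neighborhoods $\Gamma_t=\{\operatorname{dist}(\cdot,\Gamma)<t\}$ satisfy
$$|\Gamma_t\cap B(x,R)|\le MtR^{d-1}\qquad\text{for all }x\in\mathbb R^d,\ 0<t\le R\le1.\tag{4.7}$$
The class $\mathcal P^s(M)$ consists of all $u\in\mathcal U$ with $\|\mathcal Eu\|_{\mathcal M}\le M$ which have an edge set $\Gamma$ with the following property: for each $t\in\,]0,1]$ there is a $v_t\in\mathrm{BD}_1$ such that
$$|\mathcal Eu-v_t|(\Omega\setminus\Gamma)+t\|\mathcal Ev_t\|_{\mathcal M}\le Mt^{s-1}.\tag{4.8}$$
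The subclass for which $\mathcal Eu$ is concentrated on $\Gamma$ is denoted by $\mathcal C(M)$.

**Example 4.4.** Let $u=u_0+\sum_{i=1}^m\mathbf 1_{\Omega_i}u_i$, with Lipschitz domains $\Omega_i\Subset\Omega''$ and $u_i\in C^{1,s-1}(\mathbb R^d)$. Take $\Gamma=\bigcup_i\partial\Omega_i$, and form $v_t$ by replacing each $u_i$ in this sum by the mollification of $\mathcal Eu_i$ at scale $t$. This shows that $u\in\mathcal P^s(M)$, where $M$ depends on $m$, the Lipschitz characters and the norms of the $u_i$. The relative position of the domains plays no role. If the $u_i$ are constant, then $u\in\mathcal C(M)$. For the operators of Example 2.3, an object whose edges reach $\partial\Omega$ can be extended by zero and reconstructed on a larger domain.

For $m\ge1$, define
$$\sigma_m=\frac{m+2a}{m+(m+1)a+2a^2},\qquad\text{so that}\qquad\sigma_1=\frac{1+2a}{1+2a+2a^2}.$$
These numbers decrease in $m$ and lie in $]\frac1{1+a},1[$. Moreover, $\frac s{s+a}\le\sigma_1$ if and only if $s\le1+\frac1{2a}$.

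**Theorem 4.5.** *Let Assumption 2.2 hold, let $k\ge2$, $1<s\le2$ and $0<\delta\le1$, and put*
$$\sigma=\min\Big\{\frac s{s+a},\sigma_1\Big\},\qquad h=\delta^{(1-\sigma)/a},\qquad\alpha_{k-j}=\delta h^{a+j}\quad(j=1,\dots,k).$$
*If $u^\dagger\in\mathcal P^s(M)$ has the edge set $\Gamma$ and $\|f^\delta-Ku^\dagger\|_Y\le\delta$, then $u=u_\alpha(f^\delta)$ and every optimal cascade $w$ for $u$ satisfy*
$$\|u-u^\dagger\|_1\le C\delta^\sigma,\tag{4.9}$$
$$\int_\Omega\min\{h,\delta^\sigma+\operatorname{dist}(x,\Gamma)\}\,d|\mathcal E(u-u^\dagger)|\le C\delta^\sigma,\tag{4.10}$$
$$|\mathcal Eu^\dagger-w_1|(\Omega\setminus\Gamma)\le C\delta^\sigma/h.\tag{4.11}$$
*For $u^\dagger\in\mathcal C(M)$, the same holds with $\sigma=\sigma_1$ and any $k\ge1$.*

*Proof.* We apply Theorem 4.2 with $\lambda=\delta h^{1+a}$ and
$$b=\delta^\sigma,\qquad\rho=ch,\qquad r=\min\{\rho,\ b+\operatorname{dist}(\cdot,\Gamma)\},$$
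where $c=\min\{1,\varepsilon_0/M,\operatorname{dist}(\Omega'',\partial\Omega')\}$. Since $\{r<\rho\}\subset\Gamma_\rho$, this is a resolution function, and (4.1) follows from (4.7).

Condition (4.7) also gives $|\Gamma_t\cap\Omega|\lesssim t$ for all $t>0$. Hence $\Gamma$ is a Lebesgue null set, and
$$A\lesssim h^{-1-2a}+\int_0^\infty t\,(b+t)^{-2-2a}\,dt\lesssim h^{-1-2a}+b^{-2a}.$$
Take $w^\dagger=(u^\dagger,v_h,0,\dots,0)$ with $v_h$ from (4.8). As $r\le b$ on $\Gamma$, we have $T(w^\dagger)\le Mb+Mh^s$. The right-hand side of (4.2) is therefore bounded by a multiple of
$$\frac{\delta^2h}\lambda+\lambda h^{-1-2a}+b+\lambda b^{-2a}+h^s.\tag{4.12}$$
The first three terms equal $\delta^\sigma$. The fourth is at most $\delta^\sigma$ because $\sigma\le\sigma_1$, and the fifth because $\sigma\le\frac s{s+a}$. This proves (4.9) and (4.10). It also gives $\|w_1-v_h\|_1\lesssim\delta^\sigma/h$, which together with (4.8) proves (4.11).

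For $u^\dagger\in\mathcal C(M)$, take $w^\dagger=(u^\dagger,0,\dots,0)$. The term $h^s$ then disappears. $\square$

**Remark 4.6.** Since $\sigma>\frac1{1+a}$, we have $\delta^\sigma/h\to0$. By (4.10), $\mathcal Eu$ converges to $\mathcal Eu^\dagger$ in the Radon norm outside the shrinking layer $\Gamma_h$. In particular, the total size of all spurious jumps outside this layer is $O(\delta^\sigma/h)$. For the X-ray transform and $s=2$, the layer has width $\delta^{2/5}$, the derivative error outside it is $O(\delta^{2/5})$, and the $L^1$ error on all of $\Omega$ is $O(\delta^{4/5})$.

### 4.3 White noise

Let $\mathbb W$ be an isonormal Gaussian process on $Y$, and suppose that we observe
$$\mathbb Y(y)=\langle Ku^\dagger,y\rangle_Y+\eta\,\mathbb W(y),\qquad y\in Y,\tag{4.13}$$
where $0<\eta\le1$. Let $\Pi$ be the orthogonal projection of $H^{-a}(\mathbb R^d)$ onto $X$. For $v\in\mathcal U$, we use the version of $\mathbb Y(Kv)$ given by the series $\sum_I\bar v_I\,\mathbb Y(K\Pi\psi_I)$, taken over all $I$ with $B_I\cap\Omega\neq\emptyset$.

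**Theorem 4.7.** *Let Assumption 2.2 hold with $a>\frac d2-1$, and let $k\ge2$ and $1<s\le\min\{2,1+\frac1{2a}\}$. Put $h=\eta^{1/(s+a+d/2)}$ and $\alpha_{k-j}=\eta h^{a+j-d/2}$. Almost surely, the functional*
$$\tfrac12\|Ku\|_Y^2-\mathbb Y(Ku)+\mathrm{TGV}^{k,l}_\alpha(u)$$
*has a unique minimizer $\hat u\in\mathcal U$, and*
$$\sup_{u^\dagger\in\mathcal P^s(M)}\mathbb E\|\hat u-u^\dagger\|_1\le C\eta^{s/(s+a+d/2)}.$$

*Proof.* The variables $\gamma_I=\mathbb W(K\Pi\psi_I)$ are centered Gaussian with variance at most $C\ell_I^{2a}$, and
$$\mathbb Y(Kv)=\langle Ku^\dagger,Kv\rangle_Y+\eta\sum_I\gamma_I\bar v_I.$$
Wavelets with $\ell_I<\ell_0$ annihilate $\ker\mathcal E$. Thus (2.1) and Theorem 2.1(2) give, on every scale $\ell$,
$$\sum_{\ell_I=\ell}|\bar v_I|\lesssim\ell^{1-d/2}\|v\|_{\mathrm{BD}}.$$

Put $\nu=\frac12(a+1-\frac d2)>0$ and $\lambda=\alpha_{k-1}=\eta h^{2\nu}$. Call $I$ *small* if $\ell_I\le h$ and $|\gamma_I|\le c_1\ell_I^a(h/\ell_I)^\nu$, and define
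$$\zeta(v)=\eta\sum_{I\text{ small}}\gamma_I\bar v_I,\qquad g_1=\eta\sum_{I\text{ not small}}\gamma_I\psi_I|_\Omega.$$
For a suitable fixed $c_1>0$,
$$|\zeta(v)|\le Cc_1\eta\sum_{\ell\le h}(h\ell)^\nu\|v\|_{\mathrm{BD}}\le\varepsilon_0\lambda\|v\|_{\mathrm{BD}}.$$
There are $O(\ell^{-d})$ indices on the scale $\ell$. By Gaussian tail bounds and the Borel–Cantelli lemma, the sum defining $g_1$ is almost surely finite, and
$$\mathbb E\|g_1\|_{H^a}^2\lesssim\eta^2\Big(h^{-d}+\sum_{\ell\le h}\ell^{-d}\exp\big(-c(h/\ell)^{2\nu}\big)\Big)\lesssim\eta^2h^{-d}.$$

Up to a constant, our functional is that of Theorem 4.2 with $f=Ku^\dagger+KLg_1$. The series for $\zeta$ converges in the dual norm of $\mathrm{BD}_0$. Hence $\zeta$ is the sum of an element of $H^a$ and a functional of arbitrarily small norm, and the proof of Proposition 4.1 gives a unique minimizer. The same compactness argument shows that it depends continuously in $L^1$ on the data functional, so it is measurable.

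Now put $\delta=\eta h^{-d/2}=h^{s+a}$. The weights are then those of Theorem 4.5, with $\sigma=\frac s{s+a}$. Apply Theorem 4.2 with the $r$ and $w^\dagger$ from that proof. We obtain the bound (4.12), with $\|KLg_1\|_Y^2$ in place of $\delta^2$ in the first term. Since $\mathbb E\|KLg_1\|_Y^2\lesssim\delta^2$, the expected error is at most $C\delta^\sigma=Ch^s$. $\square$

## 5 Lower bounds

The *worst-case error* of a map $\mathcal R:Y\to L^1$ on a class $\mathcal A$ is
$$\operatorname{err}(\mathcal R,\mathcal A,\delta)=\sup\big\{\|\mathcal R(f)-u^\dagger\|_1:\ u^\dagger\in\mathcal A,\ \|f-Ku^\dagger\|_Y\le\delta\big\}.$$

We may assume that $[-q,q]^d\subset\Omega''$ for some $0<q\le1$. Write $x=(x_1,x')$, $Q=[-q,q]^{d-1}$ and $\mathbf t=\mathbf e_1^{\otimes l}$. Let $p_0$ be a B-spline of degree $n$ with simple knots and support $[0,1]$. Then $p=p_0^{(n)}$ is a nonzero step function with mean zero. For $0<b<q$, consider the thin striped layer
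$$u^b(x)=p(x_1/b)\,\mathbf 1_Q(x')\,\mathbf t.$$
Its jumps lie on a bounded number of hyperplanes. Hence there is an $M_0$, independent of $b$, such that $\mathcal C(M_0)$ contains $u^b$ and all its translates supported in $[-q,q]^d$. Since $p(x_1/b)=b^n\partial_1^n\big(p_0(x_1/b)\big)$, interpolation between $H^{-n}$ and $L^2$ gives
$$\|u^b\|_1\sim b,\qquad\|Ku^b\|_Y^2\lesssim b^{1+2a}.\tag{5.1}$$

Throughout this section, $M\ge M_0$, $1<s\le2$, and the noise level is sufficiently small.

### 5.1 Arbitrary and linear methods

The arguments for these benchmarks are standard.

**Theorem 5.1.**

1. *Every map $\mathcal R$ satisfies $\operatorname{err}(\mathcal R,\mathcal P^s(M),\delta)\ge c\delta^{s/(s+a)}$.*
2. *In the model (4.13), every estimator has maximal $L^1$ risk at least $c\eta^{s/(s+a+d/2)}$ on $\mathcal P^s(M)$.*
3. *Every linear map $\mathcal R$ satisfies $\operatorname{err}(\mathcal R,\mathcal C(M),\delta)\ge c\delta^{1/(1+a)}$.*

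*Proof.* Choose a set $\mathcal K$ of $\sim h^{-d}$ wavelets of one scale $\sim h$ with disjoint supports in $\Omega$. For $\omega\in\{0,1\}^{\mathcal K}$, put
$$u^\omega=c\,h^{s+d/2}\sum_{I\in\mathcal K}\omega_I\psi_I.$$
For small $c$, these fields belong to $\mathcal P^s(M)$ with $\Gamma=\emptyset$. Indeed, take $v_t=0$ for $t\ge h$ and $v_t=\mathcal Eu^\omega$ for $t<h$.

For $\omega\equiv1$ we have $\|u^\omega\|_1\sim h^s$ and $\|Ku^\omega\|_Y\lesssim h^{s+a}$. With $h$ a small multiple of $\delta^{1/(s+a)}$, the data $f=0$ are compatible with both $0$ and $u^\omega$. This proves the first claim.

Next take $h=\eta^{1/(s+a+d/2)}$. Changing one entry of $\omega$ changes $Ku^\omega$ by $O(\eta)$, so the corresponding laws have bounded Kullback–Leibler divergence. The $L^1$ distance between two of the fields is comparable to $h^{s+d}$ times their Hamming distance. Assouad's lemma [22, Theorem 2.12] bounds the maximal expected Hamming error from below by a multiple of $\#\mathcal K$. The risk is therefore at least $ch^s$.

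Finally, let $\mathcal R$ be linear with worst-case error $E$. Taking $u^\dagger=0$ shows that $\|\mathcal Rf\|_1\le E$ whenever $\|f\|_Y\le\delta$. Let $v$ be the average of the fields $u^b(\cdot-ib\mathbf e_1)$, $0\le i<\lfloor q/b\rfloor$. By linearity, $\|\mathcal RKv-v\|_1\le E$. The supports do not overlap, so $\|v\|_1\sim b$, and interpolation as in (5.1) gives $\|Kv\|_Y\lesssim b^{1+a}$. For $b=c\delta^{1/(1+a)}$ we conclude that $b\lesssim\|v\|_1\le2E$. $\square$

### 5.2 TGV with arbitrary weights

For $\alpha\in\,]0,\infty]^k$, put $\Lambda(t)=\min_j\lambda_jt^{-j}$. This measures the strength of the penalty at scale $t$. If $\Lambda(b)$ is large, the layer $u^b$ is lost.

**Lemma 5.2.** *For all weights, all $f\in Y$ and $0<b<q$,*
$$\|u_\alpha(f)-u^b\|_1\ge cb-C\|f\|_Y^2/\Lambda(b).$$

*Proof.* Since $p$ is not a polynomial on $]0,1[$, there is a $y\in C_c^\infty(]0,1[)$ with $\int p\,y^{(k)}=1$. Choose $\chi\in C_c^\infty(\operatorname{int}Q)$ with integral one, and set
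$$V(x)=b^k\,y(x_1/b)\,\chi(x')\,\mathbf e_1^{\otimes(l+k)}.$$
Then $\|\operatorname{div}^{k-j}V\|_\infty\lesssim b^j$ for $0\le j\le k$, and $\int u^b\cdot\operatorname{div}^kV\,dx=b$. For $u=u_\alpha(f)$ and an optimal cascade $w$, integration by parts gives
$$\Big|\int u\cdot\operatorname{div}^kV\,dx\Big|\lesssim\sum_jb^j\|\mu_j(w)\|_{\mathcal M}\le\frac{\mathrm{TGV}^{k,l}_\alpha(u)}{\Lambda(b)}\le\frac{\|f\|_Y^2}{2\Lambda(b)}.$$
The last step compares $u$ with $0$ in (1.1). Subtracting the two integrals proves the claim. $\square$

The next theorem uses one example for all weights. It therefore applies to every parameter choice, even one which knows $u^\dagger$.

**Theorem 5.3.** *Let $1\le m\le k$. For each small $\delta$ there are $u^\dagger\in\mathcal C(M)$ and $f$ with $\|f-Ku^\dagger\|_Y\le\delta$ such that*
$$\|u_\alpha(f)-u^\dagger\|_1\ge c\,\delta^{\sigma_m}$$
*for all $\alpha\in\,]0,\infty]^k$ with $\lambda_j=\infty$ for $j<m$. For $m=1$ this includes all weights.*

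*Proof.* Write $\sigma=\sigma_m$, $h=\delta^{(1-\sigma)/a}$ and $b=c_2\delta^\sigma$, with $c_2\in\,]0,1]$ to be chosen. The definition of $\sigma_m$ gives
$$b\le h,\qquad\delta h^{a+m}=(b/c_2)^{m+2a},\qquad\sigma(1+2a)<2.\tag{5.2}$$
Fix $0\ne\chi\in C_c^\infty(\Omega)$ and let $\varphi=\chi\cos(x_1/h)\,\mathbf t$. The Fourier transform of $\varphi$ decays rapidly away from $\pm\mathbf e_1/h$, so
$$\|K\varphi\|_Y\sim h^a,\qquad\|N\varphi\|_{L^\infty(\Omega)}\lesssim\int(1+|\xi|)^{-2a}|\hat\varphi(\xi)|\,d\xi\lesssim h^{2a}.$$
The cascades $(\varphi,\mathcal E\varphi,\dots,\mathcal E^{j-1}\varphi,0,\dots,0)$ show that $\mathrm{TGV}^{k,l}_\alpha(\varphi)\lesssim\Lambda(h)$. Take
$$u^\dagger=u^b,\qquad f=Ku^b+\delta K\varphi/\|K\varphi\|_Y,\qquad u=u_\alpha(f).$$

Comparing $u$ with $u+t\varphi$ and letting $t\downarrow0$ gives
$$\delta\|K\varphi\|_Y-\int(u-u^b)\cdot N\varphi\,dx=\langle f-Ku,K\varphi\rangle_Y\le\mathrm{TGV}^{k,l}_\alpha(\varphi)\le C\Lambda(h).$$
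Hence there is a $c_1>0$, independent of $c_2$, such that $\Lambda(h)\le c_1\delta h^a$ implies $\|u-u^b\|_1\gtrsim\delta h^{-a}=\delta^\sigma$.

Suppose instead that $\Lambda(h)>c_1\delta h^a$. Only the weights with $j\ge m$ can be finite, so (5.2) gives
$$\Lambda(b)\ge(h/b)^m\Lambda(h)\ge c_1c_2^{-m-2a}b^{2a}.$$
For small $\delta$ we have $\delta^2\le b^{1+2a}$ by (5.2), and thus $\|f\|_Y^2\lesssim b^{1+2a}$ by (5.1). Lemma 5.2 yields
$$\|u-u^b\|_1\ge\big(c-Cc_1^{-1}c_2^{m+2a}\big)\,b.$$
Choosing $c_2$ small completes the proof. $\square$

### 5.3 Bounded weight ratios

For a solution with jumps, [3, Theorem 4.8] requires that $\lambda_1/\min_j\lambda_j$ does not tend to infinity. We now show that a bounded ratio allows no better rate than linear methods do. This includes the total variation, which is the case $k=1$.

**Theorem 5.4.** *For each $\beta\in\,]0,1]$ there are $c_\beta,\delta_\beta>0$ such that*
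$$\operatorname{err}(u_\alpha,\mathcal P^s(M),\delta)\ge c_\beta\,\delta^{1/(1+a)}$$
*whenever $\delta\le\delta_\beta$, $\lambda_1<\infty$ and $\lambda_j\ge\beta\lambda_1$ for all $j$.*

*Proof.* We first construct a subgradient shared by many radial ramps. For small $\varepsilon>0$, choose $z\in C_c^\infty(B(0,3\varepsilon),\mathrm{Sym}^{l+1}(\mathbb R^d))$ with $|z|\le1$ and
$$z(x)=\frac{x\odot\mathbf t}{|x\odot\mathbf t|}\qquad\text{for }\varepsilon\le|x|\le2\varepsilon.$$
If $k\ge2$, we make $z$ orthogonal to $\ker\mathcal E^{k-1}$. To this end, subtract a combination of fixed test fields which are dual to a basis of this kernel and supported away from the origin. The coefficients are $O(\varepsilon^d)$, so we still have $|z|\le1$, and $\|z\|_d\lesssim\varepsilon$.

Let $w$ be a cascade for some $v\in\mathcal U$. Theorem 2.1(3), applied to $w_1$ with order $k-1$ and unit weights, gives
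$$-\int v\cdot\operatorname{div}z\,dx=\int z\,d\mu_1(w)+\int z\cdot w_1\,dx\le\|\mu_1(w)\|_{\mathcal M}+C\varepsilon\sum_{j\ge2}\|\mu_j(w)\|_{\mathcal M}.$$
Fix $\varepsilon$ with $C\varepsilon\le\beta$. From here on, constants may depend on $\beta$. We obtain
$$-\lambda_1\int v\cdot\operatorname{div}z\,dx\le\mathrm{TGV}^{k,l}_\alpha(v).$$
Equality holds for $v=F(|x|)\mathbf t$ whenever $F$ is smooth and nondecreasing with $F'$ supported in $[\varepsilon,2\varepsilon]$, because the left-hand side is then $\lambda_1\|\mathcal Ev\|_{\mathcal M}$. Thus $-\lambda_1\operatorname{div}z$ is a subgradient at every such $v$.

Fix a nonconstant profile $F$ of this kind, so small that $u^\dagger=F(|x|)\mathbf t\in\mathcal P^s(M)$. Fix also $0\ne\chi\in C_c^\infty(\{F'>0\})$. With $b=\delta^{1/(1+a)}$, put
$$\tilde u=u^\dagger+c_3\,b\,\chi(|x|)\cos(|x|/b)\,\mathbf t.$$
Integrating by parts $n$ times in the radial variable gives $\|\tilde u-u^\dagger\|_{H^{-n}}\lesssim c_3b^{n+1}$. For small $c_3$, the profile of $\tilde u$ is nondecreasing, and interpolation gives $\|K(\tilde u-u^\dagger)\|_Y\le\delta/2$. Moreover, $\|\tilde u-u^\dagger\|_1\sim b$.

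For $f=K\tilde u-\lambda_1KL\operatorname{div}z$ we have $K^*(f-K\tilde u)=-\lambda_1\operatorname{div}z$, so $u_\alpha(f)=\tilde u$. If $\lambda_1\le c_4\delta$ with $c_4$ small, then $\|f-Ku^\dagger\|_Y\le\delta$, and the claim follows.

If $\lambda_1>c_4\delta$, then $\Lambda(b)\ge\beta c_4\delta/b$. In this case take the solution $u^b$ with exact data. Lemma 5.2 and (5.1) give an error of at least
$$cb-Cb^{2+2a}/\delta=cb-C\delta\ge cb/2$$
for small $\delta$. $\square$

Combining Theorems 4.5, 5.1 and 5.3 gives the exact rate.

**Corollary 5.5.** *Let Assumption 2.2 hold, and let $k\ge2$, $1<s\le2$ and $M\ge M_0$. Then, as $\delta\to0$,*
$$\inf_{\alpha\in]0,\infty]^k}\operatorname{err}(u_\alpha,\mathcal P^s(M),\delta)\sim\delta^\sigma,\qquad\sigma=\min\Big\{\frac s{s+a},\ \frac{1+2a}{1+2a+2a^2}\Big\}.$$
*If $s\le1+\frac1{2a}$, this is also the order of the infimum over all maps $\mathcal R$. On $\mathcal C(M)$, the infimum over the weights is of order $\delta^{\sigma_1}$ for every $k\ge1$.*

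For $s=2$ and every $a>0$ we have $\frac1{1+a}<\sigma_2<\sigma$. Hence TGV of order two has a strictly better worst-case rate than the total variation of any single order with an a-priori weight. The choice $a=\frac12$ gives the table in the introduction.

## 6 Conclusions

For elliptic problems and piecewise smooth solutions with interior edges, TGV improves on TV by a power of the noise level. The improvement requires weights whose ratios change with $\delta$. In the choice of Theorem 4.5, consecutive weights differ by the factor $h$, the length scale below which noise is removed. For full-data X-ray tomography, second order already gives the optimal rate on $\mathcal P^2(M)$, and no higher order improves that rate even on the piecewise constant class $\mathcal C(M)$.

Several questions remain open. For $s>1+\frac1{2a}$ we have determined the rate of TGV, but not the best rate among all methods. The lower bound in that range uses edges which approach each other, so separated smooth edges may allow faster convergence. Our arguments also do not cover non-elliptic problems such as limited-angle tomography.

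## A Proof of Lemma 2.4

We use standard properties of pseudodifferential operators [21]. Let $\mathcal Q$ be a properly supported parametrix of $N$. It has order $2a$, and $\mathcal QN=\mathrm{id}+R_0$ with $R_0$ smoothing. Its kernel is smooth off the diagonal, and its derivatives of order $m$ are locally bounded by $C|x-y|^{-d-2a-m}$.

Choose $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ near $\overline U$. For $g\in H^a$ we have $NLg=g$ in $\Omega$. Therefore
$$Lg=\mathcal Q(\chi g)+R_1g,\qquad R_1g=\mathcal Q\big((1-\chi)NLg\big)-R_0Lg.$$
Since $1-\chi$ vanishes near $\overline U$,
$$\|R_1g\|_{C^n(\overline U)}\lesssim\|Lg\|_X\lesssim\|g\|_{H^a}.\tag{A.1}$$
Note also that (2.2) gives $|F_J|\lesssim\ell_J^{n+d/2}\|F\|_{C^n(B_J)}$, and that this bound is trivially true on the coarsest scale.

If $g$ vanishes on $U_1$, then also $\|\mathcal Q(\chi g)\|_{C^n(\overline{U_0})}\lesssim\|g\|_{H^a}$. With (A.1), this proves the second assertion.

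For the first assertion we may assume $\ell_J\le\ell_I$, by symmetry. Let $m\le n$ and $x\in U$. If $x\in2B_I$, then
$$|\nabla^m\mathcal Q\psi_I(x)|\lesssim\int(1+|\xi|)^{m+2a}|\hat\psi_I(\xi)|\,d\xi\lesssim\ell_I^{-d/2-2a-m},$$
because the wavelets are of class $C^{2n}$. If $x\notin2B_I$, the kernel estimate gives
$$|\nabla^m\mathcal Q\psi_I(x)|\lesssim\ell_I^{d/2}|x-x_I|^{-d-2a-m}.$$
Combining these with (A.1) and $\|\psi_I\|_{H^a}\lesssim\ell_I^{-a}$, we find
$$|\nabla^mL\psi_I(x)|\lesssim\ell_I^{-d/2-2a}\big(\ell_I+|x-x_I|\big)^{-n}.$$
On $B_J$ we have $\ell_I+|x-x_I|\sim\ell_I+|x_J-x_I|$. Hence
$$|\langle L\psi_I,\psi_J\rangle|\lesssim\ell_I^{-2a}(\ell_J/\ell_I)^{d/2}\kappa_{IJ}^n\le(\ell_I\ell_J)^{-a}\kappa_{IJ}^n.\qquad\square$$
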